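# A (ln k + O(1))-Approximation for Node-Weighted Steiner Trees in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that approximates the node-weighted Steiner tree problem within $\ln k+3+\varepsilon$ in time $O(\varepsilon^{-1}m\log^3 n)$, for a graph with $n$ nodes, $m$ edges and $k$ terminals. The coefficient of $\ln k$ is optimal unless P = NP, and $k$ may be replaced by the maximum degree. The best published ratio is about $1.35\ln k$, and the fastest published algorithms with any logarithmic ratio take time $\tilde O(km)$. With a larger additive constant, the result extends to Steiner forests and to other proper functions that can be evaluated in linear time. For trees and forests, a randomized parallel version achieves expected ratio $\ln k+O(1)$ with nearly linear work and polylogarithmic depth.

## 1. Introduction

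When only edges have costs, a Steiner tree of at most twice the optimal cost can be found in about the time of one shortest-path computation [18]. When nodes have costs too, the known algorithms are much slower. Klein and Ravi [15] obtained the ratio $2\ln k$ for $k$ terminals by repeatedly buying a spider of least cost per tree merged. Guha and Khuller [13] used richer structures to bring the coefficient of $\ln k$ down to $1.35+\varepsilon$, and to 1 for unit costs.

For speed, the record is the $\tilde O(km)$ time of Bateni, Hajiaghayi and Liaghat [4], recently matched by Koutsoutis, Lerner, Levin and Yu (see [16, Section 1.1]). Here $\tilde O$ hides polylogarithmic factors. This bound is quadratic on sparse graphs with many terminals.

In this paper we improve the ratio and the running time together. The coefficient of $\ln k$ becomes 1, and the time becomes nearly linear. Our algorithm computes shortest paths only once. From them it builds an upper estimate of the cost of finishing the tree after a given set of nodes has been bought. This estimate has diminishing returns, and the effect of buying a node can be found in time nearly proportional to its degree. A few greedy passes over the nodes then suffice.

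We also treat the general network-design problems considered in [15], and give a parallel implementation.

### Preliminaries

Let $G=(V,E)$ be a simple connected graph with $n$ nodes, $m$ edges, and nonnegative costs $c$ on nodes and edges. Let $A$ be a set of $k\ge2$ *terminals*. A *Steiner tree* is a tree in $G$ containing $A$, and $OPT$ is the least cost of one. Let $\Delta$ be the least integer, at least 2, that bounds the degree of every nonterminal. Put
$$\kappa=\min\{k,\Delta\}.$$
An arithmetic operation on costs counts as one step.

Set cover is a special case. Make each element a terminal and each set a node adjacent to its elements, and add one more terminal adjacent to all the sets. Hence, unless P = NP, no polynomial-time algorithm has ratio $(1-\eta)\ln k$ for a fixed $\eta>0$ [10]. Likewise, there is a lower bound of $\ln\Delta-O(\ln\ln\Delta)$ [21].

**Theorem 1.1.** *For $0<\varepsilon\le1$, the node-weighted Steiner tree problem can be approximated within $\ln\kappa+3+\varepsilon$ in deterministic time $O(\varepsilon^{-1}m\log n\log^2\kappa)$. More precisely, for every Steiner tree $T$, the output costs at most*
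$$2\,c(T)+\sum_{v:\ \deg_T v\ge3}\bigl(1+\varepsilon+\ln(\deg_T v-2)\bigr)\,c(v). \tag{1}$$

Thus edges are charged only twice their cost, as in [18]. A node is charged according to its own degree in $T$, as a set is charged according to its own size in Chvátal's bound [6].

The additive constant can be traded for time.

**Theorem 1.2.** *For every integer $q$ with $1\le q\le k$, the node-weighted Steiner tree problem can be approximated within $\ln(k/q)+6$ in deterministic time $O(m\log^4n+3^qm\log n)$.*

In particular, for every constant $C$, the ratio $\max\{6,\ln k-C\}$ is attained in time $O(m\log^4 n)$. For every fixed $\eta>0$, the ratio $\ln k-\ln\ln k+O(1)$ is attained in time $\tilde O(k^\eta m)$. Trade-offs of this kind are known for set cover [9] and, with subexponential running times, for directed Steiner trees [8].

In Section 5 we obtain the ratio $\ln\kappa+O(1)$ for the proper functions of Goemans and Williamson [12]. The time is nearly linear, apart from the time spent evaluating the function. In Section 6 we make that algorithm parallel, using randomization.

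Several ingredients come from earlier work. The graph on the terminals in Section 2 adapts Mehlhorn's construction [18]. Weighing a purchase against the saving in a spanning tree is Zelikovsky's relative greedy method [23]. Lemma 4.1 is a version of Wolsey's analysis of submodular cover [22], with geometric thresholds as in [2]. The view that a node-weighted instance behaves like an edge-weighted one once certain shared nodes are bought appears in work on online algorithms [5, 16]. Our contribution is the pair of estimates in Sections 2 and 5, together with the proofs that they lose only an additive constant in the ratio.

## 2. The Algorithm

Subdivide each edge by a node that carries its cost. The graph now has $O(m)$ nodes and edges, only nodes have costs, and $\Delta$ is unchanged. Every solution pays for each terminal exactly once, so we also set the terminal costs to zero. The cost of a path includes both of its ends.

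**The estimate.** Run Dijkstra's algorithm from the set $A$. This gives a forest, rooted at the terminals, that contains a cheapest path $P(v)$ from $A$ to each node $v$. Let $b(v)$ be the terminal at which $P(v)$ starts; for a terminal, $b(v)=v$. Put
$$D(v)=c(P(v)),\qquad d(v)=D(v)-c(v).$$
Then
$$d(v)\le D(u)\quad\text{for every neighbor $u$ of $v$.} \tag{2}$$

For $X\subseteq V$, define a multigraph $H_X$ on $A$. We call its edges *links*. They are of two kinds.

- Each edge $uv$ of $G$ gives an *ordinary* link $b(u)b(v)$ of weight $D(u)+D(v)$.
- Each $v\in X$ gives, for each neighbor $u$, a *discounted* link $b(u)b(v)$ of weight $D(u)+d(v)$.

Let $F(X)$ be the weight of a minimum spanning tree of $H_X$. For a link of either kind, $P(u)\cup P(v)$ connects its ends in $G$, and the nodes of this set outside $X$ cost at most the weight of the link. Replacing each link of the spanning tree by these paths therefore yields a Steiner tree of cost at most $c(X)+F(X)$.

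**The selection of $X$.** We describe this step in a form that can be reused. For a function $F:2^V\to\mathbb R_{\ge0}$, the *gain* of $v$ is
$$g_X(v)=F(X)-F(X\cup\{v\}).$$
For $K>1$, call $F$ a *$K$-estimate* if
$$0\le g_Y(v)\le g_X(v)\le Kc(v)\quad\text{for all $v$ and all } X\subseteq Y.$$
Lemma 3.1 will show that our $F$ is a $\kappa$-estimate.

Given $0<\delta\le1$, put $p=\lceil\log_{1+\delta}K\rceil$ and $\theta_j=(1+\delta)^{j-p}$. Start with $X=\emptyset$ and make passes $j=1,\dots,p$. In pass $j$, call $v$ *eligible* if
$$c(v)<\theta_j\,g_X(v)$$
for the current $X$. The pass examines every node once and adds it to $X$ if it is eligible at that moment.

For Theorem 1.1 we take $K=\kappa$ and $\delta=\varepsilon/(1+\ln\kappa)$. We output the Steiner tree obtained from the final $X$.

**Running time.** Keep a minimum spanning tree of $H_X$ in a dynamic tree [20]. To compute $g_X(v)$, insert the discounted links of $v$ one at a time, each time deleting a heaviest link of the cycle formed. If $v$ is not eligible, undo these changes. This takes time $O(\deg(v)\log n)$, so a pass takes time $O(m\log n)$. There are $O(\varepsilon^{-1}\log^2\kappa)$ passes.

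The final union of paths is formed in time $O(m)$ by walking toward the roots and stopping at nodes already taken. This proves the time bound in Theorem 1.1.

## 3. Clusters and Their Exits

To analyze the algorithm we must show that, whenever $F(X)$ is large, the nodes of every cheap Steiner tree have large total gain. We do this one weight threshold at a time.

**Definition.** Fix $X$ and $s\ge0$. An *$s$-cluster* is a component of the graph on $A$ formed by the links of $H_X$ of weight at most $s$. Let $\nu_s(X)$ be the number of $s$-clusters. Let $j_s(X,v)\ge1$ be the number of $s$-clusters that meet
$$S_s(v)=\{b(v)\}\cup\{b(u): uv\in E,\ D(u)+d(v)\le s\}.$$

A minimum spanning tree of $H_X$ has exactly $\nu_s(X)-1$ links of weight greater than $s$. The discounted links of $v$ of weight at most $s$ form a star on $S_s(v)$. Hence
$$F(X)=\int_0^\infty(\nu_s(X)-1)\,ds,\qquad g_X(v)=\int_0^\infty(j_s(X,v)-1)\,ds. \tag{3}$$

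**Lemma 3.1.** *$F$ is a $\kappa$-estimate.*

*Proof.* The set $S_s(v)$ does not depend on $X$, and enlarging $X$ only merges clusters. By (3), gains are nonnegative and do not increase as $X$ grows.

Each discounted link of $v$ is parallel to an ordinary link that is heavier by $c(v)$. So terminals have gain zero. If $v$ is a nonterminal, a minimum spanning tree of $H_{X\cup\{v\}}$ uses at most $\min\{\Delta,k-1\}$ discounted links of $v$. Replacing them by ordinary links shows that $g_X(v)\le\kappa c(v)$. ∎

**Definition.** For an $s$-cluster $C$, let
$$B_s(C)=\{u: b(u)\in C,\ D(u)\le s/2\}.$$
Fix a Steiner tree $T$. A node $v$ is an *exit* of $C$ if $D(v)>s/2$ and $v$ has neighbors $u,w$ in $T$ with $u\in B_s(C)$ and $w\notin B_s(C)$. Let $e_s(v)$ be the number of $s$-clusters of which $v$ is an exit.

**Theorem 3.2.** *For every $X$ and every Steiner tree $T$, the following hold.*

(a) $\nu_s(X)-1\le\sum_{v\in T}e_s(v)$ *for all $s\ge0$.*

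(b) *For $v\in T$, we have $e_s(v)\le j_s(X,v)$. Moreover, $e_s(v)=0$ unless $2d(v)\le s<2D(v)$.*

(c) *For $v\in T$, we have* $\int_0^\infty e_s(v)\,ds\le c(v)\deg_T v$.

*Proof.* (a) We may assume $\nu_s(X)\ge2$, and we show that every cluster $C$ has an exit. Take a path in $T$ from a terminal in $C$ to a terminal outside $C$. Let $u$ be its last node in $B_s(C)$, and let $v$ be the next node.

If $D(v)\le s/2$, the ordinary link of $uv$ would have weight at most $s$, which would put $v$ in $B_s(C)$. So $D(v)>s/2$. In particular $v$ is not a terminal, and it has a successor $w$ on the path. By the choice of $u$, we have $w\notin B_s(C)$.

(b) Let $v$ be an exit of $C$, with $u$ as in the definition. By (2),
$$2d(v)\le D(u)+d(v)\le 2D(u)\le s<2D(v).$$
This gives the range of $s$. It also shows that $C$ meets $S_s(v)$, in the terminal $b(u)$.

(c) Let $u_1,\dots,u_r$ be the neighbors of $v$ in $T$, in nondecreasing order of $D$. We may assume $r\ge2$, since a leaf is never an exit. Put $x_i=\min\{D(u_i),D(v)\}$. By (2), $0\le D(v)-x_i\le c(v)$.

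Suppose that $v$ is an exit of an $s$-cluster $C$, with $u=u_i$. Then $x_i=D(u_i)$, $x_1=D(u_1)$, and $s\ge2x_i\ge2x_1$. There are two cases.

*Case 1: $b(u_1)\in C$.* We claim that $s<D(v)+x_r$. Suppose not. Since $s<2D(v)$, we then have $x_r=D(u_r)<D(v)$. So every $u_h$ satisfies
$$2D(u_h)\le D(u_h)+D(v)\le s.$$
The ordinary links at $v$ now put all the $b(u_h)$ in one cluster, which is $C$. Hence all the $u_h$ lie in $B_s(C)$, contradicting the existence of $w$. Thus $s\in[2x_1,\,D(v)+x_r)$.

*Case 2: $b(u_1)\notin C$.* Then $i\ge2$. Also $s<D(v)+x_i$, since otherwise the ordinary links of $u_1v$ and $u_iv$ would join $b(u_1)$ to $C$. Thus $s\in[2x_i,\,D(v)+x_i)$.

For a given $s$, at most one cluster falls under Case 1, and at most one falls under Case 2 for each $i$. Adding the lengths of the intervals gives
$$\begin{aligned}\int_0^\infty e_s(v)\,ds&\le (D(v)+x_r-2x_1)+\sum_{i=2}^r(D(v)-x_i)\\&=2(D(v)-x_1)+\sum_{i=2}^{r-1}(D(v)-x_i)\ \le\ r\,c(v).\end{aligned}$$
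∎

The interval in (b) has length $2c(v)$. Therefore, for $0<\tau\le\infty$,
$$\int_0^\tau e_s(v)\,ds\le 2c(v)+\int_0^\tau(j_s(X,v)-1)\,ds. \tag{4}$$
Together with (3), (a) and (c), this gives the inequality we need:
$$F(X)\le\sum_{v\in T}\min\{\,c(v)\deg_T v,\ \ 2c(v)+g_X(v)\,\}. \tag{5}$$

## 4. The Performance Guarantee

Let $F$ be any $K$-estimate. Call $X$ *$\theta$-stable* if $\theta g_X(v)\le c(v)$ for all $v$. Gains never increase, and members of $X$ have gain zero. So pass $j$ ends with a $\theta_j$-stable set.

For use in Section 6 we analyze a slightly more general process. A *run* starts from the empty set and adds nodes one at a time in passes $1,\dots,p$. The only requirement is that pass $j$ end with a $\theta_j$-stable set. A node is *justified* if it was eligible when added. In the algorithm of Section 2, every added node is justified.

**Lemma 4.1.** *Let $a\ge0$, $w_i\ge0$ and $\beta_i\ge1$. Suppose that, for every $\theta\in(0,1]$, every $\theta$-stable set $X$ satisfies*
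$$F(X)\le a+\sum_i w_i\min\{\beta_i,1/\theta\}.$$
*Let $X$ be the final set of a run, and let $J$ be its set of justified nodes. Then $X$ is 1-stable and*
$$c(J)+F(X)\le a+(1+\delta)\sum_i w_i(1+\ln\beta_i).$$

*Proof.* Let $X_j$ be the set after pass $j$, and write $F_j=F(X_j)$. Since $\theta_0\le1/K$, the set $X_0=\emptyset$ is $\theta_0$-stable. Since $\theta_p=1$, the final set is 1-stable.

All gains are nonnegative, so the justified nodes of pass $j$ cost at most $\theta_j(F_{j-1}-F_j)$. Summation by parts gives
$$c(J)+F_p\le\theta_1F_0+\sum_{j=1}^{p-1}(\theta_{j+1}-\theta_j)F_j. \tag{6}$$
If $0<\theta\le\theta_{j+1}$, then $1/\theta_j\le(1+\delta)/\theta$. As $X_j$ is $\theta_j$-stable,
$$F_j\le a+(1+\delta)\sum_iw_i\min\{\beta_i,1/\theta\}.$$
The right side of (6) is therefore at most the integral of this expression over $0<\theta\le1$. Finally, $\int_0^1\min\{\beta,1/\theta\}\,d\theta=1+\ln\beta$ for $\beta\ge1$. ∎

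*Proof of Theorem 1.1.* Deleting a nonterminal leaf of $T$ does not increase (1). So we may assume that every leaf is a terminal, and then every nonterminal has degree at most $\kappa$ in $T$. By (5), a $\theta$-stable set satisfies
$$F(X)\le2c(T)+\sum_{v\notin A:\ \deg_Tv\ge3}c(v)\min\{\deg_Tv-2,\ 1/\theta\}.$$
Apply Lemma 4.1. Since $\delta(1+\ln\kappa)=\varepsilon$, the final value of $c(X)+F(X)$ is at most (1). Taking $T$ optimal gives the ratio. ∎

For Theorem 1.2 we allow the spanning tree to leave a few gaps, which are then closed exactly.

*Proof of Theorem 1.2.* By Section 2 and (5), $OPT\le F(\emptyset)\le\kappa\,OPT$. If $F(\emptyset)=0$ we already have an optimal tree, so assume $OPT>0$.

For $\tau>0$, add to $H_X$ a spanning star of *artificial* links of weight $\tau$. Let $F^\tau(X)$ be the weight of a minimum spanning tree of the result. Then $F^\tau$ and its gains are given by (3) with both integrals cut off at $\tau$. Hence $F^\tau$ is a $\kappa$-estimate, and we can run the selection on it. We use $\delta=0.2/(1+\ln(6k))$.

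Suppose that
$$3\,OPT/q\le\tau\le6\,OPT/q. \tag{7}$$
We always have $F^\tau(X)\le k\tau$. If $X$ is $\theta$-stable for $F^\tau$, then Theorem 3.2(a) and (4), applied to an optimal tree, give $F^\tau(X)\le(2+1/\theta)\,OPT$. Thus
$$F^\tau(X)\le 2\,OPT+OPT\cdot\min\{6k/q,\ 1/\theta\}.$$
By Lemma 4.1, the final set satisfies
$$c(X)+F^\tau(X)\le\bigl(3.2+\ln(6k/q)\bigr)\,OPT\le\bigl(5+\ln(k/q)\bigr)\,OPT. \tag{8}$$
It is also 1-stable, so $F^\tau(X)\le3\,OPT\le q\tau$. Its spanning tree therefore has at most $q$ artificial links.

Run the selection for $\tau=3F(\emptyset)/(2^iq)$, where $i=0,\dots,\lceil\log_2\kappa\rceil$. One of these values satisfies (7). Among the outcomes with at most $q$ artificial links, keep one that minimizes $c(X)+F^\tau(X)$. It satisfies (8). This takes $O(\log^3k)$ passes in all, and so time $O(m\log^4n)$.

Delete the artificial links, leaving at most $q+1$ trees on $A$, and replace the other links by paths as before. Choose one terminal from each tree and connect the chosen terminals optimally. This costs at most $OPT$.

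The last step is a directed Steiner problem in which each arc has the cost of its head. The dynamic program of Erickson, Monma and Veinott [11] solves it in time $O(3^qm+2^qm\log n)$. ∎

## 5. General Connectivity Requirements

A function $f:2^V\to\{0,1\}$ is *proper* [12] if it satisfies three conditions:

- $f(V)=0$;
- $f(S)=f(V\setminus S)$ for all $S$;
- a disjoint union of sets of value 0 has value 0.

Call $S$ *active* if $f(S)=1$. The terminals are now the nodes $v$ for which $\{v\}$ is active; we define $A$, $k$ and $\kappa$ accordingly. The problem is to find a cheapest subgraph that has an edge leaving every active set.

An *evaluation* of $f$ decides which members of a given family of disjoint sets are active. It takes time $O(m)$ for point-to-point connection, and for Steiner forest with $O(m)$ demand pairs.

**Theorem 5.1.** *For a proper function $f$ on a connected graph with node and edge costs, the problem can be approximated deterministically within $\ln\kappa+34$, using time $O(m\log^3n)$ and $O(\log n)$ evaluations of $f$.*

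We use the following consequence of the definition.

**(P)** *If a set is partitioned, then among the set and its parts it is impossible that exactly one is active.*

Indeed, if all the parts are inactive, so is the set. If the set and all parts but one are inactive, then the complement of the remaining part is a disjoint union of inactive sets.

In particular $f(S)=f(S\cap A)$, and we use this identity to extend $f$ to the subdivided graph. Let $N$ be the number of its nodes. Terminals again have cost zero. Call $S\supseteq A$ *feasible* if no component of $G[S]$ is active. The problem is equivalent to finding a cheapest feasible set [12], and supersets of feasible sets are feasible. Fix an optimal set $T$.

By binary search, find the least node cost $\lambda$ such that $\{v:c(v)\le\lambda\}$ is feasible. Then $\lambda\le OPT\le N\lambda$. If $\lambda=0$ we are done. Otherwise delete all nodes of cost greater than $N\lambda$; none of them is in $T$.

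**Growing moats.** We grow moats in the spirit of [1, 12]. As in [17, 7], activity is tested only at geometrically spaced radii. Put
$$r_i=2^i\lambda/N,\qquad W_0=\{v:c(v)\le r_0\}.$$
The *$i$-moats* are the components of $G[W_i]$. If none is active, stop and put $I=i$.

Otherwise let $c_i$ equal zero on $W_i$ and $c$ elsewhere. Compute a forest of $c_i$-cheapest paths $P_i(v)$ from the active $i$-moats. Obtain $W_{i+1}$ by adding to $W_i$ every $v$ with $c_i(P_i(v))\le2r_i$. We need only the following two properties, which hold with $\gamma=2$.

**(G1)** $W_{i+1}$ contains $W_i$ and every node reachable from an active $i$-moat by a path of $c_i$-cost at most $2r_i$.

**(G2)** For $v\in W_{i+1}\setminus W_i$, the path $P_i(v)$ starts in an active $i$-moat, lies in $W_{i+1}$, and has $c_i$-cost at most $\gamma r_i$.

**Lemma 5.2.** *Let $i\ge1$ and let $C$ be an active $i$-moat. Then $r_i<OPT$. Moreover, either $c((T\cap C)\setminus W_{i-1})>r_i/2$, or some $v\in T$ with $c(v)>r_i/2$ has a neighbor in $C$.*

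*Proof.* Let $R$ be the union of those components of $G[T\cup W_{i-1}]$ that contain an active $(i-1)$-moat lying in $C$. Since $T\cup W_{i-1}$ is feasible, $R$ is inactive. The set $C\setminus R$ consists of inactive $(i-1)$-moats and nonterminals. By (P), $R$ cannot be contained in $C$.

So some path in $G[T\cup W_{i-1}]$ starts in an active $(i-1)$-moat inside $C$ and leaves $C$. End the path at its first node $v$ outside $C$. As $C$ is a component of $G[W_i]$, we have $v\notin W_i$, and so $v\in T$.

By (G1), the path has $c_{i-1}$-cost greater than $2r_{i-1}=r_i$. All of this cost lies on $v$ and on $(T\cap C)\setminus W_{i-1}$. Both assertions follow. ∎

Since $OPT\le N\lambda$, the lemma gives $I=O(\log n)$.

**The estimate.** Let $1\le i<I$. If $c(v)>r_i/2$, let $E_i(v)$ be the set of active $i$-moats containing a neighbor of $v$. Otherwise let $E_i(v)$ be empty. Consider the hypergraph whose vertices are the active $i$-moats and whose hyperedges are the sets $E_i(v)$ for $v\in X$. Let $M_i(X)$ be its number of components, and define
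$$F(X)=2\gamma\sum_{i=1}^{I-1}r_iM_i(X).$$

**Lemma 5.3.** *$F$ is an $8\gamma\kappa$-estimate, and for every $X$,*
$$F(X)\le12\gamma\,OPT+\sum_{v\in T}g_X(v).$$

*Proof.* Let $h_i(X,v)$ be the number of components that meet $E_i(v)$. It is at most $\kappa$ and does not increase as $X$ grows. We have
$$g_X(v)=2\gamma\sum_ir_i\max\{h_i(X,v)-1,0\},\qquad \sum_{i:\ E_i(v)\ne\emptyset}r_i\le4c(v), \tag{9}$$
where the inequality holds because the $r_i$ double and each term is less than $2c(v)$. This proves the first assertion.

By Lemma 5.2,
$$M_i(X)\le\frac2{r_i}\,c\bigl(T\cap(W_i\setminus W_{i-1})\bigr)+\sum_{v\in T}h_i(X,v).$$
Multiply by $2\gamma r_i$ and sum over $i$. The first terms total at most $4\gamma\,OPT$. By (9), each $v\in T$ contributes at most $8\gamma c(v)+g_X(v)$ to the rest. ∎

**Lemma 5.4.** *Given $X$, one can find in time $O(m\log n)$ a feasible set of cost at most $c(X)+F(X)+(2\gamma+1)\,OPT$.*

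*Proof.* We construct sets $Y_I\subseteq Y_{I-1}\subseteq\dots\subseteq Y_0$ such that each $W_i\cup X\cup Y_i$ is feasible. Start with $Y_I=\emptyset$. Given $Y_{i+1}$, put
$$Z=W_{i+1}\cup X\cup Y_{i+1},\qquad U=W_i\cup X\cup Y_{i+1}.$$
Call the components of $G[U]$ *pieces*. A piece is *live* if it contains an active $i$-moat. There are at most $M_i(X)$ live pieces if $i\ge1$, and at most $k$ if $i=0$.

Give nodes $x\in Z$ a *label*, which is a live piece, and a *connector*, as follows.

- If $x$ lies in a live piece, its label is that piece and its connector is empty.
- If $x\in Z\setminus U$, its connector is $P_i(x)$ and its label is the piece in which that path starts.
- If a piece is not live and has a neighbor in $Z\setminus U$, all its nodes take the label and connector of one such neighbor.

The unlabeled nodes form entire components of $G[Z]$. Each labeled node is joined to its label within the union of $U$ and its connector. By (G2), each connector lies in $Z$ and has $c_i$-cost at most $\gamma r_i$.

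Each edge of $G[Z]$ with differently labeled ends defines an edge between two live pieces. Take a spanning forest of the resulting graph on the live pieces. For each forest edge, take the connectors of its two ends. Obtain $Y_i$ by adding to $Y_{i+1}$ the nodes of these connectors that lie outside $W_i$. The added cost is at most $2\gamma r_i$ times the number of live pieces. The step takes time $O(m)$, because the connectors are root paths in one forest.

We check that $Z'=W_i\cup X\cup Y_i\subseteq Z$ is feasible. Let $C$ be a component of $G[Z]$; it is inactive. By construction, all live pieces in $C$ lie in one component of $G[Z']$. A component of $G[Z']$ without a live piece consists of inactive $i$-moats and nonterminals, so it is inactive. The set $C\setminus Z'$ has no terminals, so it is inactive too. By (P), the one remaining component, if there is one, is also inactive.

Output $W_0\cup X\cup Y_0$. We have $c(W_0)\le\lambda$ and $c(Y_0)\le F(X)+2\gamma r_0k\le F(X)+2\gamma\lambda$. As $\lambda\le OPT$, the bound follows. ∎

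*Proof of Theorem 5.1.* Put $K=8\gamma\kappa$. By Lemma 5.3, a $\theta$-stable set satisfies
$$F(X)\le12\gamma\,OPT+OPT\cdot\min\{K,1/\theta\}.$$
By Lemma 4.1, every run therefore ends with
$$c(J)+F(X)\le\bigl(12\gamma+(1+\delta)(1+\ln K)\bigr)\,OPT. \tag{10}$$
Use the selection of Section 2, in which $J=X$, with $\delta=1/(1+\ln K)$. Then apply Lemma 5.4. With $\gamma=2$, the ratio is at most $24+(2+\ln(16\kappa))+5<\ln\kappa+34$.

Finding $\lambda$ and the moats takes time $O(m\log^2n)$ and $O(\log n)$ evaluations. During the selection, store with each active moat the name of its component, and rename the smaller component at each merge. All renaming takes time $O(Ik\log k)$. A gain is computed from (9) in time $O(I\deg v)$. There are $O(\log^2\kappa)$ passes, so the total time is $O(m\log^3n)$. ∎

## 6. A Parallel Implementation

**Theorem 6.1.** *In the setting of Theorem 5.1, suppose that an evaluation of $f$ takes $\tilde O(m)$ work and polylogarithmic depth, as it does for Steiner trees and for Steiner forests with $O(m)$ pairs. Then a randomized PRAM algorithm finds a feasible solution of expected cost at most $(\ln\kappa+O(1))\,OPT$. With high probability it uses $\tilde O(m)$ work and polylogarithmic depth.*

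*Proof.* Sorting, connected components, spanning forests, and unions of root paths in a forest can all be computed within these bounds [14]. This covers the search for $\lambda$ and Lemma 5.4. By (9), it also covers the simultaneous computation of all gains for a given $X$. Two steps remain.

*Growing moats.* We use Theorem 1.1 of [19]. In an undirected graph with polynomially bounded positive integer lengths, it finds a tree that preserves all distances from a given source within a factor of 2, using nearly linear work and polylogarithmic depth.

At level $i$, give the edge $uv$ the length
$$1+\left\lfloor\frac{N\,(c_i(u)+c_i(v))}{2r_i}\right\rfloor\le N^3+1.$$
Join a new source by unit edges to all nodes of active $i$-moats, and compute such a tree in its component. Let $P_i(v)$ be the tree path to $v$ with the source removed. Obtain $W_{i+1}$ by adding to $W_i$ the nodes of $G$ at tree distance at most $6N$.

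A simple path of $c_i$-cost at most $2r_i$ from an active moat has length at most $3N$, including the source edge. So (G1) holds. A tree path of length at most $6N$ has $c_i$-cost at most $12r_i$. So (G2) holds with $\gamma=12$.

*Selecting $X$.* We use random prefixes, following the adaptive sequencing technique of [3]. Put $K=8\gamma\kappa$ and $\delta=1/(4(1+\ln K))$. A node of positive gain has $r_0<c(v)\le N^2r_0$. Such nodes therefore fall into $O(\log n)$ classes, each with costs in an interval $(z,2z]$.

A pass treats the classes in turn. While the set $L$ of eligible nodes in the current class is nonempty, it performs the following round:

> Order $L$ uniformly at random. Add to $X$ the shortest prefix whose addition leaves fewer than $(1-\delta)|L|$ nodes of $L$ eligible.

Such a prefix exists, because members of $X$ are not eligible. Within a pass, an ineligible node stays ineligible. So the prefix can be found by binary search, each class takes $O(\delta^{-1}\log n)$ rounds, and pass $j$ ends with a $\theta_j$-stable set. The random order is obtained by sorting random keys of $O(\log n)$ bits, all redrawn if there is a tie. This gives the bounds on work and depth.

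Regard each prefix as added one node at a time. The process is then a run, so (10) holds for every outcome.

It remains to bound the cost of the unjustified nodes. Condition on the sequence of nodes added so far. This determines whether another node is added, and in which round. If one is added, it is uniform among the nodes of $L$ not yet added, and at least $(1-\delta)|L|$ of these are still eligible. So it is unjustified with probability at most $\delta$. Its expected contribution to $c(X\setminus J)$ is at most $2\delta z$, while its contribution to $c(X)$ is at least $z$. Summing over the at most $N$ additions gives
$$\mathbb E\,[c(X\setminus J)]\le2\delta\,\mathbb E\,[c(X)].$$
Hence, by (10) and the choice of $\delta$,
$$\mathbb E\,[c(X)+F(X)]\le\frac{12\gamma+(1+\delta)(1+\ln K)}{1-2\delta}\,OPT=(\ln\kappa+O(1))\,OPT.$$
Lemma 5.4 completes the proof. ∎

## 7. Conclusions and Open Problems

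Node-weighted Steiner trees and forests can be approximated with the same leading term as set cover and, up to logarithmic factors, just as quickly. In both of our algorithms, all distances are computed before the greedy selection begins, and this costs only an additive constant in the ratio.

Three questions remain. Can the ratio $\ln k+O(1)$ be reached in time $O(m\log n)$? Can the constant in Theorem 5.1, which we have not optimized, be brought down to that of Theorem 1.1 while keeping the time nearly linear? Can the parallel selection, the only randomized step in this paper, be made deterministic with nearly linear work?

## References

1. A. Agrawal, P. Klein, and R. Ravi, When trees collide: An approximation algorithm for the generalized Steiner problem on networks, *SIAM J. Comput.* **24** (1995).
2. A. Badanidiyuru and J. Vondrák, Fast algorithms for maximizing submodular functions, *in* Proc. SODA, 2014.
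3. E. Balkanski, A. Rubinstein, and Y. Singer, An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model, *in* Proc. STOC, 2019.
4. M. Bateni, M. Hajiaghayi, and V. Liaghat, Improved approximation algorithms for (budgeted) node-weighted Steiner problems, arXiv:1304.7530, 2013.
5. S. Borst, M. Eliáš, and M. Venzin, Stronger adversaries grow cheaper forests: Online node-weighted Steiner problems, arXiv:2410.18542, 2024.
6. V. Chvátal, A greedy heuristic for the set-covering problem, *Math. Oper. Res.* **4** (1979).
7. C. Coupette, A. Montaseri, and C. Lenzen, Model-agnostic approximation of constrained forest problems, arXiv:2407.14536, 2024.
8. M. Cygan, M. M. Halldórsson, and G. Kortsarz, Tight bounds on subexponential time approximation of set cover and related problems, arXiv:2008.05374, 2020.
9. M. Cygan, Ł. Kowalik, and M. Wykurz, Exponential-time approximation of weighted set cover, *Inform. Process. Lett.* **109** (2009).
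10. I. Dinur and D. Steurer, Analytical approach to parallel repetition, *in* Proc. STOC, 2014.
11. R. E. Erickson, C. L. Monma, and A. F. Veinott, Jr., Send-and-split method for minimum-concave-cost network flows, *Math. Oper. Res.* **12** (1987).
12. M. X. Goemans and D. P. Williamson, A general approximation technique for constrained forest problems, *SIAM J. Comput.* **24** (1995).
13. S. Guha and S. Khuller, Improved methods for approximating node weighted Steiner trees and connected dominating sets, *Inform. and Comput.* **150** (1999).
14. J. JáJá, *An Introduction to Parallel Algorithms*, Addison-Wesley, 1992.
15. P. Klein and R. Ravi, A nearly best-possible approximation algorithm for node-weighted Steiner trees, *J. Algorithms* **19** (1995).
16. J. Koutsoutis, J. Lerner, R. Levin, and J. Yu, Stochastic gradient meets randomized rounding: New algorithms for node-weighted Steiner problems, arXiv:2608.06807, 2026.
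17. C. Lenzen and B. Patt-Shamir, Improved distributed Steiner forest construction, *in* Proc. PODC, 2014.
18. K. Mehlhorn, A faster approximation algorithm for the Steiner problem in graphs, *Inform. Process. Lett.* **27** (1988).
19. V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, and J. Li, Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates: Near-optimal deterministic parallel and distributed algorithms, *in* Proc. STOC, 2022; arXiv:2204.05874.
20. D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, *J. Comput. System Sci.* **26** (1983).
21. L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, *in* Proc. STOC, 2001.
22. L. A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, *Combinatorica* **2** (1982).
23. A. Zelikovsky, Better approximation bounds for the network and Euclidean Steiner tree problems, Technical Report CS-96-06, University of Virginia, 1996.
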